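# FPT Approximation for Capacitated Clustering, One Radius at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study clustering with arbitrary hard capacities when every cluster radius must be approximated individually, in time $f(k)\cdot\mathrm{poly}(n)$. Suppose that each point has a capacity and a range, and that some $k$ centers can serve all the points within their ranges. We find $k$ centers that do so after the ranges are multiplied by $2+\sqrt5+\varepsilon$, and we show that every factor below $2+\sqrt5$ is W[1]-hard. The threshold is thus the cube of the golden ratio, whereas for the sum of the radii it is known to be 3. If instead $k$ radii are given and may be distributed freely among the centers, we achieve the factor 4, improving on $3+2\sqrt2$, and we rule out every factor below $(3+\sqrt{17})/2$.

## 1 Introduction

In capacitated clustering we are given a set $P$ of $n$ points in a metric space, a capacity $U_p$ for each point, and an integer $k$. We choose at most $k$ distinct centers and assign every point to one of them, so that center $p$ receives at most $U_p$ points. The radius of a cluster is the largest distance from its center to one of its points.

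The sum of the radii has been studied intensively in the fixed-parameter tractable (FPT) setting. Inamdar and Varadarajan [10] gave a constant factor for uniform capacities. For arbitrary capacities, Bandyapadhyay, Lochet and Saurabh [4] obtained the ratio $15+\varepsilon$. Jaiswal, Kumar and Yadav [11] lowered it to $4+\sqrt{13}+\varepsilon$, and Filtser and Gadekar [9] to $3+2\sqrt2+\varepsilon$. Very recently, Dai and Li [7] reached $5+\varepsilon$, and Feng et al. [8] reached the optimal ratio 3.

The algorithm of Jaiswal, Kumar and Yadav does more than approximate a sum. Given the radii $r_1,\dots,r_k$ of a feasible solution, it returns a solution whose $j$-th radius is at most $(4+\sqrt{13})r_j$ *for every $j$*. This is why its ratio is the same for all $L_p$ norms. The analysis in [9] also proceeds cluster by cluster. The two latest algorithms give up this property, since they let one cluster overspend when another saves. Such a trade is not available when a radius is a physical limit, such as the range of a transmitter.

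We therefore ask: *what is the best factor that can be guaranteed for every cluster at once?* The irrational constants in [11, 9] come from balancing two cases of an analysis, and one might expect them to give way to 3, as they did for the sum. We show that they do not.

### 1.1 Our Results and Techniques

The question has two natural forms.

- In **Prescribed Ranges**, every point $p$ has a range $\lambda_p>0$, which is its nominal radius if it becomes a center.
- In **Prescribed Radii**, the input includes a list $r_1,\dots,r_k$, and each center takes a different entry as its nominal radius. This is the problem solved in [11] once the radii have been guessed.

A solution has *dilation* $\gamma$ if every point is within $\gamma$ times the nominal radius of its center. An algorithm *achieves* dilation $\gamma$ if it finds such a solution whenever one of dilation 1 exists. The capacities and the bound $k$ are never violated. By trying all $O(n^2k)$ relevant scalings, such an algorithm approximates the minimum dilation within a factor $\gamma$. All our algorithms are deterministic.

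**Theorem 1.** For every $\varepsilon\in(0,1)$, dilation $2+\sqrt5+\varepsilon$ can be achieved for Prescribed Ranges in time $2^{O(k^6)}\varepsilon^{-O(k)}\mathrm{poly}(n)$.

No relation between ranges and capacities is assumed, and the ratio of two ranges may be arbitrarily large. When centers may trade their radii, we can do better.

**Theorem 2.** Dilation 4 can be achieved for Prescribed Radii in time $2^{O(k^6)}\mathrm{poly}(n)$.

Both results come from one algorithm with a parameter $\gamma\ge3$. Consider a cluster of radius 1 that we have not located. We greedily collect substitute centers at mutual distance more than $\gamma-1$. Either one of them can serve the cluster at radius $\gamma$, or we obtain many disjoint substitute balls.

In the second case, other clusters must absorb the missing cluster, and they rebalance their loads inside the substitute balls. A cluster of radius $s$ can meet two substitutes only if $3+2s>\gamma$. It can reach across a substitute that it meets if $s+2\le\gamma s$. The first inequality implies the second for all $s$ exactly when $\gamma\ge2+\sqrt5$. For smaller $\gamma$, the remaining values of $s$ are handled by letting pairs of clusters trade radii.

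Our last result shows that this balance is inherent in the problem.

**Theorem 3.** Unless FPT = W[1], no FPT algorithm achieves

(a) a constant dilation below $2+\sqrt5\approx4.236$ for Prescribed Ranges, or

(b) a constant dilation below $(3+\sqrt{17})/2\approx3.562$ for Prescribed Radii.

This holds with only four distinct nominal radii. Under the Exponential Time Hypothesis (ETH), time $f(k)\,n^{o(k/\log k)}$ is also ruled out.

The lower bounds of 3 in [7, 8] rest on the difficulty of packing balls. In our instances the candidate balls of radius 1 are already disjoint. Each of them relieves one long-range center and one chain of short-range centers by different amounts, and the difficulty lies in making these amounts add up.

Theorems 1 and 3 determine the threshold for Prescribed Ranges. For Prescribed Radii we place it in $[(3+\sqrt{17})/2,\,4]$ and leave its exact value open.

### 1.2 Preliminaries

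It is convenient to solve a more general problem. A *slot instance* has a set $P$ of points and a set $F$ of sites in a pseudometric $d$, with $n=|P|+|F|$. It has $k$ slots. Slot $i$ has a radius $r_i\ge0$ and an integer capacity $U_i(x)\ge0$ at each site $x$. Let $B(x,r)=\{q\in P:d(x,q)\le r\}$ and $[k]=\{1,\dots,k\}$.

A *solution for a vector $\rho$* is a partition $C_1,\dots,C_k$ of $P$, together with distinct sites $f_i$ for the nonempty parts, such that $C_i\subseteq B(f_i,\rho_i)$ and $|C_i|\le U_i(f_i)$. Once the sites and $\rho$ are fixed, a maximum flow computation finds such a partition if one exists.

To *guess* means to try all possibilities. We use the standard bound $(\log n)^h\le 2^{O(h\log(h+1))}n$ and the following substitute for random sampling.

**Lemma 1.** For each nonempty $Y\subseteq P$, we can compute in polynomial time a set $H(Y)\subseteq Y$ of size $O(k\log(kn))$ that meets every ball $B(x,r_i)$, with $x\in F$ and $i\in[k]$, containing at least $|Y|/k$ points of $Y$.

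*Proof.* There are at most $kn$ such balls. By averaging, some point of $Y$ lies in at least a $1/k$ fraction of those not yet met. Add this point and repeat. ∎

### 1.3 Related Work

Without capacities, Prescribed Radii is the non-uniform $k$-center problem of Chakrabarty, Goyal and Krishnaswamy [6]. Every constant dilation is NP-hard for it, but a constant is achievable in FPT time [3].

Prescribed Ranges is metric capacitated covering [2] with a strict bound on the number of balls. Bandyapadhyay [1] gave polynomial-time algorithms with dilation 4.24 for uniform capacities and 5 for capacities that are monotone in the range. These algorithms use $O(k)$ balls.

Our algorithm builds on several earlier ideas. Replacement balls, and the choice of a highest-capacity site near a known point, are used in [4, 11]. The greedy search that deletes a neighborhood of each dense ball follows [11, 9]. Choosing a center subject to distance constraints from such balls appears in [7].

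The closest work is that of Feng et al. [8]. They use the same three kinds of clusters as we do, and our rule for grouping points is a simplified form of theirs. The idea of a single smaller partner, with the radii $r_j+2r_t$ and $r_t+2r_j$, is also theirs, so the case $\gamma=3$ of Theorem 4 below is essentially their result. On the algorithmic side, our additions are the restriction of partners to a window that closes at $2+\sqrt5$, a direct analysis through Hall's theorem, and the treatment of arbitrary ranges. In the lower bound, encoding choices by exact sums of small numbers is a standard device (see, e.g., [5]). The metric construction is new.

Section 2 presents the algorithm and proves Theorem 2. Section 3 proves Theorem 1, and Section 4 proves Theorem 3.

## 2 Prescribed Radii

Fix $\gamma\ge3$. A *$\gamma$-pairing* is a collection of disjoint pairs $(t,j)$ of slots, each satisfying
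$$(\gamma-3)\,r_j<2r_t\qquad\text{and}\qquad(\gamma-1)\,r_t<2r_j. \tag{1}$$
In particular, $r_t<r_j$. The *radius vector* of the pairing has $\rho_t=r_t+2r_j$ and $\rho_j=r_j+2r_t$ for each pair, and $\rho_i=\gamma r_i$ for each unpaired slot.

**Theorem 4.** Given a slot instance that has a solution for $(r_1,\dots,r_k)$, we can find a $\gamma$-pairing and a solution for its radius vector in time $2^{O(k^6)}\mathrm{poly}(n)$.

Fix a solution for $r$, with sites $c_i^\star$ and clusters $C_i^\star$, and put $n_i=|C_i^\star|$. After guessing which slots are used, we may assume that every $n_i$ is positive and that $r_1\le\dots\le r_k$. Using a perfect hash family [13], we guess a partition $F_1,\dots,F_k$ of $F$ with $c_i^\star\in F_i$, among $k^{O(k)}\log n$ possibilities. Slot $i$ will only use sites of $F_i$, so the chosen sites will be distinct.

The *owner* of a nonempty set $Y\subseteq P$ is the least index $t$ maximizing $|Y\cap C_t^\star|$. Its cluster contains at least $|Y|/k$ points of $Y$. Owners appear only in the analysis. We also fix
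$$K=4k^3,\qquad \kappa=k2^k,\qquad N=7k^3\kappa,\qquad M=N^2.$$

### 2.1 Algorithm Description

The algorithm maintains a *state*, in which each slot is of one of three kinds.

- An *anchored* slot $i$ has a point $p_i\in P$ and the region $R_i=B(p_i,2r_i)$.
- A *settled* slot $i$ has a site $f_i\in F_i$ and the region $R_i=B(f_i,\gamma r_i)$.
- A *free* slot has neither.

Let $J$ be the set of free slots, and let $I=[k]\setminus J$. From the state and a total order on $I\times I$, called a *ranking*, we compute the following objects.

**Cells and groups.** For $q\in P$, let $\tau(q)=\{i\in I:q\in R_i\}$. A *cell* is a maximal nonempty set of points with the same set $\tau$. A cell with $\tau\ne\emptyset$ is given to the index $u\in\tau$ that maximizes $\min_{v\in\tau}\mathrm{rank}(v,u)$. The *group* $X_u$ is the union of the cells given to $u$. Thus $X_u\subseteq R_u$.

**Lists.** Let $j\in J$. The *signature* of $x\in F_j$ records, for each $u\in I$, the number $|B(x,r_j)\cap X_u|$ rounded down to a power of two, with zero staying zero. For each signature we build a *list* from the sites of $F_j$ with that signature. We repeatedly pick a remaining site $x$ maximizing $\min\{U_j(x),|B(x,r_j)|\}$, and delete all sites within distance $(\gamma-1)r_j$ of $x$. We stop after $k^kM$ picks or when no site remains. Since $\gamma\ge3$, the balls of radius $r_j$ around the sites of one list are disjoint.

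**Test sets.** These are the cells, together with the nonempty sets $B(x,r_j)\cap X_u$ where $j\in J$, $x$ is in a list of $j$, and $u\in I$.

There are two kinds of *moves*. The first takes a slot that is not anchored and anchors it at a point of $H(Y)$, for some test set $Y$. The second settles a free slot at a site in one of its lists.

> **Algorithm 1.**
> 1. Make every slot free.
> 2. Guess a ranking, and compute the cells, groups, lists and test sets. Guess whether to go on to step 3. If not, guess a move, perform it, and repeat this step.
> 3. For each $j\in J$, guess one of its lists, a site $f_j$ in that list, a set $L_j'$ of $K$ sites in that list, and a set $T_j$ of anchored slots.
> 4. For each anchored slot $t$, let $f_t$ maximize $U_t(x)$ over the sites $x\in F_t$ such that $d(x,p_t)\le r_t$, and $d(x,y)\le r_t+r_j$ whenever $j\in J$, $t\in T_j$ and $y\in L_j'$.
> 5. Guess a $\gamma$-pairing. If the sites $f_1,\dots,f_k$ admit a solution for its radius vector, output the pairing and the solution.

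A branch is abandoned if one of its steps cannot be carried out.

### 2.2 Analysis

Each slot takes part in at most two moves, so step 2 runs at most $2k+1$ times. Each run has $(k^2)!\cdot2^{O(k^2)}(\log n)^{O(k)}$ choices. Steps 3 and 5 have $2^{O(k^6)}(\log n)^{O(k^2)}$ choices. This gives the claimed running time. It remains to show that some branch produces an output.

Call a state *valid* if the following hold:

- $d(p_i,c_i^\star)\le r_i$ for each anchored slot $i$;
- $d(f_i,c_i^\star)\le(\gamma-1)r_i$ and $U_i(f_i)\ge n_i$ for each settled slot $i$.

In a valid state, $C_i^\star\subseteq R_i$ for all $i\in I$.

We follow a branch that always ranks the pairs $(v,u)$ in nondecreasing order of $|R_v\cap C_u^\star|$, and that makes moves preserving validity for as long as possible. From now on we consider the state in which this branch leaves step 2.

In this state, *the owner of every test set is anchored*. Otherwise the owner $t$ of a test set $Y$ could be anchored at a point of $H(Y)\cap B(c_t^\star,r_t)$.

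**Lemma 2.** The groups partition $P$. If a cell $Q$ is contained in both $X_u$ and $R_v$, then $|Q|\le k\,|R_v\cap C_u^\star|$.

*Proof.* Let $Q$ be a cell, $\tau$ its index set and $t$ its owner. Since $t$ is anchored, $C_t^\star\subseteq R_t$, and so $t\in\tau$. Hence $Q$ belongs to some group $X_u$. For every $v\in\tau$ we have $Q\subseteq R_v$, which gives $|R_v\cap C_t^\star|\ge|Q|/k$. By the choice of $u$,
$$\min_{v\in\tau}|R_v\cap C_u^\star|\ \ge\ \min_{v\in\tau}|R_v\cap C_t^\star|\ \ge\ |Q|/k.\qquad∎$$

For $j\in J$, let $(w_j(u))_{u\in I}$ be the signature of $c_j^\star$.

**Lemma 3.** For each $j\in J$, the list with signature $w_j$ contains a set $L_j$ of $M$ sites with the following properties.

(a) Every $x\in L_j$ has $U_j(x)\ge n_j$ and $|B(x,r_j)|\ge n_j$.

(b) If $w_j(u)>0$, then the sets $B(x,r_j)\cap X_u$, for $x\in L_j$, all have the same owner $o_j(u)$.

(c) Each such owner $t$ is anchored and satisfies $(\gamma-3)r_j<2r_t$.

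*Proof.* As long as $c_j^\star$ has not been deleted, the greedy rule picks a site satisfying (a). If such a pick deleted $c_j^\star$, then settling $j$ at that site would preserve validity. So $c_j^\star$ is never deleted, and the list has $k^kM$ sites satisfying (a). There are at most $k^k$ patterns of owners, so some $M$ sites share a pattern. This gives (b).

Each owner $t$ is anchored because it owns a test set. Its cluster meets the balls of two distinct sites $x,y\in L_j$. Therefore $(\gamma-1)r_j<d(x,y)\le2r_j+2r_t$, which gives (c). ∎

We will repeatedly use the following consequence of (b). If $w_j(u)>0$, then
$$\text{each of the $M$ disjoint balls } B(x,r_j),\ x\in L_j,\text{ has at least } w_j(u)/k \text{ points of } X_u\cap C^\star_{o_j(u)}. \tag{2}$$

In step 3, we take $L_j'$ to be any $K$ sites of $L_j$, and $T_j$ to be the set of all the owners $o_j(u)$. Let $G_j=\bigcup_{y\in L_j'}B(y,r_j)$.

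For each anchored slot $t$, the site $c_t^\star$ satisfies the constraints of step 4, so $U_t(f_t)\ge n_t$. The same constraints give
$$R_t\subseteq B(f_t,3r_t),\qquad\text{and}\qquad G_j\subseteq B(f_t,r_t+2r_j)\ \text{ if } t\in T_j. \tag{3}$$

Next we choose the sites of the free slots. Their balls may overlap, but we can ensure that every overlap comes with many unused points nearby.

**Lemma 4.** There are sites $f_j\in L_j$, for $j\in J$, such that the balls $D_j=B(f_j,r_j)$ and their union $D$ satisfy the following.

(a) $|Y\cap D|\le|Y|/N$ whenever $Y$ is a cell, a cluster $C_t^\star$, or a set $G_j\cap C_t^\star$.

(b) For distinct $j,l\in J$ and $u\in I$, the balls $B(x,r_l)$, $x\in L_l$, that meet $D_j$ together contain at least $N\,|D_j\cap D_l\cap X_u|$ points of $X_u\setminus D$.

*Proof.* Choose the sites independently and uniformly at random. A fixed point lies in $D_j$ with probability at most $1/M$. By Markov's inequality, (a) fails for a given $Y$ with probability at most $kN/M$.

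For (b), fix $j,l,u$. Let $D'=\bigcup_{i\in J\setminus\{l\}}D_i$, and for $x\in L_l$ put $y(x)=|(B(x,r_l)\cap X_u)\setminus D'|$. Sort the sites of $L_l$ whose balls meet $D_j$ by nonincreasing $y$, breaking ties in a fixed way. Consider two bad events.

- More than half of $D_l\cap X_u$ lies in $D'$. Conditioning on $f_l$ and applying Markov's inequality bounds its probability by $2k/M$.
- The site $f_l$ is among the first $N$ sorted sites. The sorted sequence does not depend on $f_l$, so this has probability at most $N/M$.

Suppose that neither event occurs and that $D_l$ meets $D_j$, as otherwise (b) is trivial. Then
$$y(f_l)\ge|D_l\cap X_u\cap D'|\ge|D_j\cap D_l\cap X_u|.$$
At least $N$ sites precede $f_l$, and each has $y$-value at least $y(f_l)$. Their balls are disjoint from each other and from $D_l$, so (b) holds.

The total failure probability is at most
$$\frac{(2^k+k+k^2)kN+k^3(2k+N)}{M}\le\frac{3k^32^kN}{N^2}<1.\qquad∎$$

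Fix these sites. Call $t\in T_j$ *strong for $j$* if $r_t+2r_j\le\gamma r_t$, and *weak for $j$* otherwise. With the maximum of an empty set taken to be 0, define
$$\sigma_j=\max\{w_j(u): w_j(u)>0,\ o_j(u)\text{ is weak for }j\},$$
$$\omega_j=\max\{|D_j\cap D_l\cap X_u|: l\in J,\ l<j,\ u\in I\}.$$

If $\omega_j<2\sigma_j$, we give $j$ a *partner*, namely a weak owner $o_j(u)$ with $w_j(u)=\sigma_j$. Only free slots have partners, and partners are anchored. Define radii as follows.

- If $j$ has partner $t$, let $\rho_j=r_j+2r_t$.
- For every other slot $i$, let $\rho_i$ be the maximum of $\gamma r_i$ and the numbers $r_i+2r_j$ over all $j$ whose partner is $i$.

The next lemma is the core of the analysis.

**Lemma 5.** For every $Z\subseteq[k]$, the set $V=\bigcup_{i\in Z}B(f_i,\rho_i)$ has at least $\sum_{i\in Z}n_i$ points.

*Proof.* Put
$$O=\bigcup_{i\in Z}C_i^\star,\qquad R=\bigcup_{i\in Z\cap I}R_i,\qquad X=\bigcup_{i\in Z\cap I}X_i.$$
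By (3) and the definition of the regions, $X\subseteq R\subseteq V$. Define the set of *extra* points
$$E=(R\setminus O)\cup\big(V\setminus(R\cup D)\big),\qquad e=|E|.$$
Note that $V\setminus(O\cup D)\subseteq E$.

The set $R\setminus X$ is a union of at most $2^k$ cells. Each of them lies in some $R_v$ with $v\in Z$ and in some $X_u$ with $u\notin Z$. Since $R_v\cap C_u^\star\subseteq R\setminus O$, Lemma 2 gives
$$|R\setminus X|\le\kappa e,\qquad\text{and hence}\qquad|V\setminus(X\cup D)|\le2\kappa e. \tag{4}$$

For $j\in Z\cap J$, let $D_{<j}=\bigcup_{l\in J,\,l<j}D_l$, and define the *deficit*
$$\delta_j=n_j-|C_j^\star\cap R|-|D_j\setminus(R\cup D_{<j})|.$$
The sets $E$, $R\cap O$, and $D_j\setminus(R\cup D_{<j})$ for $j\in Z\cap J$ are disjoint subsets of $V$. Moreover, $R$ contains $C_i^\star$ for every $i\in Z\cap I$. Therefore
$$|V|\ \ge\ \sum_{i\in Z}n_i+e-\sum_{j\in Z\cap J}\delta_j.$$
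It suffices to show that every deficit is at most $e/k$. Suppose that $\delta_j>e/k$ for some $j\in Z\cap J$.

*Step 1: some owner outside $Z$ has a large share.* We have $\delta_j\le|C_j^\star\setminus X|\le\sum_{u\in I\setminus Z}2w_j(u)$. So some $u_0\in I\setminus Z$ has $\mu:=w_j(u_0)>e/(2k^2)$. Let $t_0=o_j(u_0)$.

If $t_0\in Z$, then $X_{u_0}\cap C_{t_0}^\star\subseteq R\setminus X$. Now (2) and (4) give $\mu\le k\kappa e/M\le e/(2k^2)$, which is false. Hence $t_0\notin Z$.

*Step 2: $Z$ contains no strong owner for $j$, and no partner of $j$.* Otherwise $G_j\subseteq V$ by (3). By (2), the set $G_j\cap C_{t_0}^\star$ has at least $K\mu/k$ points. All of them lie outside $O$, and by Lemma 4(a) at least half lie outside $D$. Thus $e\ge K\mu/(2k)=2k^2\mu>e$, a contradiction.

*Step 3: if $u\in Z\cap I$, $w_j(u)>0$ and $o_j(u)$ is strong for $j$, then $w_j(u)\le ke/M$.* By Step 2 we have $X_u\cap C^\star_{o_j(u)}\subseteq R\setminus O$, and (2) gives the bound.

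*Step 4: both $\sigma_j$ and $\omega_j$ are at most $\eta:=2\kappa e/N$.* Observe that $4ke/M\le\eta$.

Suppose first that $j$ has a partner $t$. The ball $D_j$ meets $C_t^\star$, so $C_t^\star\subseteq B(f_j,r_j+2r_t)\subseteq V$. By (2), this cluster has at least $M\sigma_j/k$ points. It is disjoint from $O$ by Step 2, and at least half of it lies outside $D$ by Lemma 4(a). Hence $\sigma_j\le2ke/M$ and $\omega_j<2\sigma_j\le\eta$.

Now suppose that $j$ has no partner, so that $\omega_j\ge2\sigma_j$. We may assume that $\omega_j>0$. Let the maximum defining $\omega_j$ be attained at $l$ and $u$. Then $2\sigma_j\le\omega_j\le|D_j\cap X_u|<2w_j(u)$, so $o_j(u)$ is strong for $j$. There are two cases.

- If $u\in Z$, Step 3 gives $\omega_j\le2ke/M\le\eta$.
- If $u\notin Z$, note that $\rho_j\ge3r_j\ge r_j+2r_l$. So $V$ contains every ball of radius $r_l$ that meets $D_j$. By Lemma 4(b), $|V\setminus(X\cup D)|\ge N\omega_j$, and (4) gives $\omega_j\le\eta$.

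*Step 5: the deficit is small.* By Steps 3 and 4, $w_j(u)\le\eta$ for every $u\in Z\cap I$. By Lemma 4(a) and (4), $|D_j\cap(R\setminus X)|\le\kappa e/N$. Since $|D_j|\ge n_j$, we obtain
$$\begin{aligned}\delta_j&\le|D_j\cap X|+|D_j\cap(R\setminus X)|+|D_j\cap D_{<j}|\\&\le2k\eta+\frac{\kappa e}{N}+k^2\eta\ \le\ \frac{7k^2\kappa e}{N}\ =\ \frac ek.\end{aligned}$$
This contradicts the choice of $j$. ∎

*Proof of Theorem 4.* By Lemma 5 and Hall's theorem, there are disjoint sets $C_i\subseteq B(f_i,\rho_i)$ with $|C_i|=n_i\le U_i(f_i)$. They partition $P$, because $\sum_in_i=|P|$.

Pair each slot $t$ that is a partner with a slot $j$ of largest radius among those whose partner is $t$. These pairs are disjoint. They satisfy (1), by Lemma 3(c) and because $t$ is weak for $j$. For each pair, $\rho_t=r_t+2r_j$ and $\rho_j=r_j+2r_t$.

An unpaired slot $j$ that has a partner $t$ satisfies $\rho_j=r_j+2r_t<3r_j\le\gamma r_j$. Every other unpaired slot has $\rho_i=\gamma r_i$. So the radius vector of the pairing dominates $\rho$, and step 5 succeeds. ∎

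### 2.3 Three Choices of the Parameter

**$\gamma=2+\sqrt5$.** Here $(\gamma-1)(\gamma-3)=4$, so the two inequalities in (1) are incompatible and the pairing is empty.

**Corollary 1.** Given a slot instance that has a solution for $r$, we can find a solution for $(2+\sqrt5)\,r$ in time $2^{O(k^6)}\mathrm{poly}(n)$.

**$\gamma=4$.** Take $F=P$ and $U_i(p)=U_p$. Each pair has $r_t<r_j<2r_t$, so $\rho_j<4r_t$ and $\rho_t<3r_j$. Let the two centers of each pair exchange their nominal radii. The result has dilation 4, which proves Theorem 2.

**$\gamma=3$.** The radius vector is $\rho_i=r_i+2r_{\pi(i)}$, where the permutation $\pi$ swaps the two slots of each pair. Hence $\|\rho\|\le3\|r\|$ for every symmetric norm. Guess the largest optimal radius $r_{\max}$, and guess the other optimal radii rounded up to multiples of $\varepsilon r_{\max}/(3k)$. This gives an FPT $(3+\varepsilon)$-approximation for every monotone symmetric norm of the radii, including the $L_p$ norms considered in [11]. The same observation applies to the radius bounds that Feng et al. [8] use for the sum.

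## 3 Prescribed Ranges

If the ranges are polynomially related, we can guess the ranges of the centers up to a factor $1+\varepsilon$ and apply Corollary 1. In general there are too many guesses, so we use dynamic programming over the scales. Let $\gamma=2+\sqrt5$ and $\gamma'=\gamma(1+\varepsilon)^2+\varepsilon$.

Let $\Theta$ consist of 0, the diameter of $P$, and all the ranges. For $\theta\in\Theta$, a *$\theta$-block* is a connected component of the graph that joins points at distance at most $\theta$. Its diameter is at most $n\theta$.

For a $\theta$-block $Y$ and $h\le k$, consider partial solutions that serve points of $Y$ using at most $h$ centers in $Y$, each of range at most $\theta$. Let $\mathrm{opt}(\theta,Y,h)$ be the largest number of points served by such a partial solution with dilation 1.

**Lemma 6.** In time $2^{O(k^6)}\varepsilon^{-O(k)}\mathrm{poly}(n)$ we can compute, for all $\theta,Y,h$, such a partial solution $\mathrm{sol}(\theta,Y,h)$ that has dilation $\gamma'$ and serves at least $\mathrm{opt}(\theta,Y,h)$ points.

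*Proof.* We proceed in increasing order of $\theta$. For $\theta=0$ the empty solution suffices. Let $\theta>0$, put $b=n/\varepsilon$, and fix a partial solution attaining $\mathrm{opt}(\theta,Y,h)$.

For some $t\in\{0,\dots,k\}$, none of its centers has its range in $(\theta b^{-t-1},\theta b^{-t}]$. Let $\theta'$ be the largest element of $\Theta$ that is at most $\theta b^{-t-1}$. Call a range *long* if it lies in $(\theta b^{-t},\theta]$, and *short* if it is at most $\theta'$. Every center has a long or a short range.

The $\theta'$-blocks inside $Y$ partition $Y$. Each has diameter at most $\varepsilon$ times any long range. A short center serves only points of its own $\theta'$-block.

We guess the following:

- the index $t$;
- the ranges of the long centers, rounded up to powers of $1+\varepsilon$;
- the numbers $h_1,h_2,\dots$ of short centers in those $\theta'$-blocks that contain one, but not the blocks themselves;
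- the number $z$ of unserved points of $Y$.

We consider only guesses with at most $h$ centers in total. There are $n\cdot(k\log n/\varepsilon)^{O(k)}$ of them.

For each guess we build a slot instance. Its points are those of $Y$, each moved to a fixed representative of its $\theta'$-block. Its sites are the points of $Y$ with a long range, in their original positions, a new site at each representative, and one spare site at any point of $Y$. It has the following slots, and all capacities not mentioned are zero.

- For each long center with rounded range $\lambda$, a slot of radius $(1+\varepsilon)\lambda$. It has capacity $U_p$ at each long site $p$ with that rounded range.
- For each $h_i$, a slot of radius 0. Its capacity at the new site of a block $Y'$ is the number of points served by $\mathrm{sol}(\theta',Y',h_i)$.
- One slot whose radius is the diameter of $P$, with capacity $z$ at the spare site.

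For the correct guess, the fixed partial solution and the induction hypothesis show that this instance has a solution for its radii. Apply Corollary 1.

In any solution returned, the nonempty slots of radius 0 occupy different blocks, and each takes points only from its own block $Y'$. The points of $Y'$ are interchangeable in the slot instance. So we may assume that those taken by the slot for $h_i$ are among those served by $\mathrm{sol}(\theta',Y',h_i)$, and we serve them as that solution does.

A point assigned to a long site $p$ is at true distance at most $\gamma(1+\varepsilon)^2\lambda_p+\varepsilon\lambda_p=\gamma'\lambda_p$ from it. We leave the points of the last slot unserved, and there are at most $z$ of them. The centers used are distinct and number at most $h$. Over all guesses, we keep the partial solution that serves the most points. ∎

For $\theta=\max\Theta$, the set $P$ is a single block and $\mathrm{opt}(\theta,P,k)=n$. Rescaling $\varepsilon$ proves Theorem 1.

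## 4 Hardness of Approximation

In this section we prove Theorem 3. The notation is independent of Section 2. We reduce from binary constraint satisfaction (CSP), in which each constraint lists the allowed pairs of values for two variables.

**Theorem 5** (see Marx [12]). Binary CSP with $m$ constraints and domain size $N$ is W[1]-hard when parameterized by $m$. Under ETH, it has no algorithm with running time $f(m)N^{o(m/\log m)}$.

The first statement holds because the problem contains Clique. The second is proved in [12] for the special case of partitioned subgraph isomorphism.

We may assume that each constraint joins a *left* variable to a *right* variable. To arrange this, replace each constraint by a new right variable that ranges over its allowed pairs, together with two projection constraints. We also assume that the domain is $\{0,\dots,N-1\}$ and that every variable occurs in some constraint.

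**Rows, columns and items.** Let $W=5N^2$ and $T=17W$. Each constraint $e$ has a *row* and a *column*. For each variable $v$, order its constraints cyclically, and let $\mathrm{next}_v(e)$ denote the successor of $e$.

For a constraint $e$ with left variable $u$ and right variable $v$, we create three *families* of items in row $e$. Each item $x$ has a value $a(x)$.

| Family | Column | One item for each | Value |
|---|---|---|---|
| type 0 | $e$ | allowed pair $(\alpha,\beta)$ | $4W-\alpha-N\beta$ |
| type 1 | $\mathrm{next}_u(e)$ | domain element $\alpha$ | $6W+\alpha$ |
| type 2 | $\mathrm{next}_v(e)$ | domain element $\beta$ | $7W+N\beta$ |

Every row and every column contains exactly one family of each type. For a set $S$ of items, $a(S)$ denotes its total value.

**Lemma 7.** A set of items in one row with total value $T$ consists of one item of each type. The CSP is satisfiable if and only if some set of items has total value $T$ in every row and in every column.

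*Proof.* Each value differs from $4W$, $6W$ or $7W$ by less than $W/5$. So a set of total value $T$ has at most four items, and the corresponding coefficients from $\{4,6,7\}$ sum to exactly 17. The only possibility is $4+6+7$.

Three items of types 0, 1 and 2, with labels $(\alpha,\beta)$, $\alpha'$ and $\beta'$, have total value $T$ exactly when $\alpha'=\alpha$ and $\beta'=\beta$. Hence a satisfying assignment gives the required set.

Conversely, such a set has one item in each family, so it selects an allowed pair for each constraint. Row $e$ and column $\mathrm{next}_v(e)$ force the pairs selected for $e$ and $\mathrm{next}_v(e)$ to agree on $v$. The pairs therefore define a satisfying assignment. ∎

**The metric.** Fix a rational number $s\ge1/4$, and put $\gamma=3+2s$.

- For part (a), take $s<(\sqrt5-1)/2$. Then $\gamma s\le s+2$.
- For part (b), take $s<(\sqrt{17}-3)/4$. Then the stronger inequality $\gamma s\le1$ holds.

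In each case $\gamma$ can be made arbitrarily close to the claimed bound, and $\gamma<5$. Let
$$k=85m+1,\qquad M=(m+1)T,\qquad L=(k+4)M,\qquad b(x)=M-2a(x)>0.$$

The points of positive capacity are called *sites*. There is one site for each item, one for each row, 81 *hubs* $h_0,\dots,h_{80}$ for each column, and one further site $g$. Let $Q$ be the number of sites plus one.

All other points are *bulk points* and have capacity 0. They come in bundles. A bundle of *weight* $w$ consists of $wQ$ points with identical edges. The metric is the shortest-path metric of the following graph.

- Each item $x$ has a bundle $A_x$ of weight $a(x)$. It is joined to $x$ by edges of length 1, and to the site of its row by edges of length 5.
- Each item $x$ of type $i$ has a bundle $B_x$ of weight $b(x)$. It is joined to $x$ by edges of length 1, and to the hub $h_{40i}$ of its column by edges of length $s$.
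- Every two consecutive hubs of a column share a *buffer*, a bundle of weight $2L$ joined to both by edges of length $s$.
- Each row site has a private bundle of weight $L$, joined to it by edges of length 5.
- The site $g$ is joined by edges of length 25 to every other site, and to a private bundle of weight $L$.

Capacities and ranges are as follows.

| Site | Range | Capacity, in units of $Q$ |
|---|---|---|
| item $x$ | 1 | $a(x)+b(x)=M-a(x)$ |
| row site | 5 | $L-T+\sum a(x)$, summed over the items of the row |
| hub | $s$ | $L$ for each adjacent buffer, plus the weights of the adjacent bundles $B_x$, minus $3M-2T$ if the hub is $h_0$ |
| $g$ | 25 | $L+(Q-1)/Q$ |

For part (b) we discard the ranges. Instead we prescribe one radius 25, $m$ radii 5, $3m$ radii 1 and $81m$ radii $s$. Both instances have size polynomial in $m$ and $N$. We call the $82m+1$ sites that are not items *special*.

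**Lemma 8.** If the CSP is satisfiable, both instances have a solution of dilation 1.

*Proof.* Open the special sites and the $3m$ items given by Lemma 7, with the nominal radii shown in the table. Each chosen item $x$ serves $A_x\cup B_x$. Each row site serves its private bundle and the remaining bundles $A_x$ of its row. The site $g$ serves its private bundle and all the sites. These assignments respect the capacities.

In a column, the $b$-values of the three chosen items sum to $3M-2T$. Each hub serves the adjacent bundles $B_x$ of the unchosen items. Let $\beta_i\le L$ be the total $b$-value of the chosen items whose bundles are attached to $h_i,\dots,h_{80}$. Of the buffer between $h_{i-1}$ and $h_i$, give weight $L-\beta_i$ to $h_{i-1}$ and weight $L+\beta_i$ to $h_i$. Every hub is then filled exactly to its capacity. ∎

**Lemma 9.** If the instance for part (a), or the instance for part (b), has a solution of dilation less than $\gamma$, then the CSP is satisfiable.

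*Proof.* We measure loads and capacities in units of $Q$. Let $S$ be the set of items that serve at least one bulk point.

*Every special site serves a bulk point.* The total capacity of the special sites is less than the total bulk weight. Each of them has capacity at least $L-3M>kM$, while $k$ items have total capacity at most $kM$. So items cannot make up for the loss of a special site. It follows that $|S|\le3m$.

The nearest bulk point is at distance $25>5\gamma$ from $g$, and at distance $5>\gamma$ from a row site. In part (b), therefore, $g$ has the radius 25 and the row sites have all the radii 5.

In both parts, only $g$ can reach its private bundle, so $g$ serves fewer than $Q$ other bulk points. All weights and all other capacities are integers. This gives the following principle.

> $(*)$ The weight of any union of bundles that excludes the private bundle of $g$ is at most the total capacity of the sites other than $g$ that serve points in it.

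Applying $(*)$ to all these bundles gives $\sum_{x\in S}(M-a(x))\ge3mM-mT$. Since $M>mT$ and $|S|\le 3m$, we obtain
$$|S|=3m\qquad\text{and}\qquad a(S)\le mT. \tag{5}$$

In part (b), an item with nominal radius $s$ reaches no bulk point, because $\gamma s\le1$. So the items of $S$ have all the radii 1, and the hubs have the radii $s$. In both parts, then, every site that serves a bulk point has the nominal radius shown in the table.

*Who can serve a row.* Consider a point $q$ in the private bundle of a row, or in a bundle $A_x$ of that row.

- Distinct items are at distance at least $2+2s$, and an item is at distance at least 6 from every row site. So every item, except $x$ when $q\in A_x$, is at distance at least $3+2s=\gamma$ from $q$.
- Every hub is at distance at least $s+2\ge\gamma s$ from $q$.
- A path to $q$ from another row site starts with an edge of length at least 5. It then passes through $g$, or travels along a column between two of the hubs $h_0,h_{40},h_{80}$. Since $80s\ge20$, its length is at least $25>5\gamma$.

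Hence $q$ can be served only by its own row site, by $g$, or by $x$ if $q\in A_x$.

Apply $(*)$ to the private bundle of a row together with its bundles $A_x$ for $x\notin S$. This shows that the items of $S$ in that row have total value at least $T$. By (5), every row has total value exactly $T$. By Lemma 7, $S$ contains one item from each family, and hence three items from each column.

*Who can serve a column.* Fix a column $e$, and let $S_e$ be the set of items of $S$ in it. Let $Y$ be the union of its buffers and its bundles $B_x$. A path to $Y$ from a hub or an item of another column passes through a row site or through $g$, so its length is at least 10. Such sites cannot serve points of $Y$.

Apply $(*)$ to the union of $Y$, the private bundles of all the rows, and all the bundles $A_x$ with $x\notin S\setminus S_e$. Apart from $g$, these points are served only by row sites, by hubs of column $e$, and by items of $S_e$. Cancelling the terms common to both sides leaves
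$$-a(S\setminus S_e)\ \le\ -mT-(3M-2T)+a(S_e)+b(S_e).$$
Since $a(S)=mT$ and $b(S_e)=3M-2a(S_e)$, this says that $a(S_e)\le T$. The $m$ columns have total value $mT$, so equality holds in each of them. By Lemma 7, the CSP is satisfiable. ∎

Since $k=O(m)$, Theorem 3 follows from Theorem 5 and Lemmas 8 and 9.

## References

1. S. Bandyapadhyay. Improved bounds for metric capacitated covering problems. ESA 2020. arXiv:2006.12454.
2. S. Bandyapadhyay, S. Bhowmick, T. Inamdar and K. Varadarajan. Capacitated covering problems in geometric spaces. SoCG 2018.
3. S. Bandyapadhyay, Z. Friggstad and R. Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. arXiv:2112.10195.
4. S. Bandyapadhyay, W. Lochet and S. Saurabh. FPT constant-approximations for capacitated clustering to minimize the sum of cluster radii. SoCG 2023. arXiv:2303.07923.
5. K. Jansen, S. Kratsch, D. Marx and I. Schlotter. Bin packing with fixed number of bins revisited. J. Comput. Syst. Sci. 79(1), 2013.
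6. D. Chakrabarty, P. Goyal and R. Krishnaswamy. The non-uniform $k$-center problem. ACM Trans. Algorithms 16(4), 2020.
7. H. Dai and S. Li. Capacitated sum of radii: improved FPT approximations and hardness bounds. arXiv:2612.07177.
8. H. Feng, Z. Li, C. Fan, J. Huang and Q. Feng. Optimal FPT approximations for capacitated sum of radii. arXiv:2612.36267.
9. A. Filtser and A. Gadekar. FPT approximations for capacitated sum of radii and diameters. arXiv:2409.04984.
10. T. Inamdar and K. Varadarajan. Capacitated sum-of-radii clustering: an FPT approximation. ESA 2020.
11. R. Jaiswal, A. Kumar and J. Yadav. FPT approximation for capacitated sum of radii. ITCS 2024. arXiv:2401.06714.
12. D. Marx. Can you beat treewidth? Theory of Computing 6, 2010.
13. M. Naor, L. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. FOCS 1995.
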